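# Mean Shift with a Convex Decreasing Profile Need Not Converge in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem of Comaniciu, Ramesh and Meer asserts that, for every kernel with a convex and decreasing profile, the mean shift locations and their density estimates both converge. We show that it cannot be proved at full strength, because the assertion about the locations is false in every dimension $d\ge2$. The counterexample has nine equally weighted lattice points, a strictly convex and strictly decreasing profile of class $C^2$, and a suitably chosen initial point. The rest of the theorem is given a short proof with no smoothness assumption: the density estimates converge in every dimension, and the locations converge when $d=1$.

## 1 Introduction

The mean shift procedure [5] seeks a mode of a kernel density estimate by repeatedly moving to a weighted average of the data. Theorem 1 of Comaniciu, Ramesh and Meer [4] states that it converges whenever the kernel profile is convex and decreasing. The last step of their proof infers that the locations form a Cauchy sequence because consecutive differences tend to zero. This inference is invalid. The defects of the published Cauchy arguments are known [7], and recent papers describe the general convergence question as open [9, 11].

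This paper shows that the gap cannot be filled. In place of a simpler proof of the whole theorem, we give a counterexample to its location claim for $d\ge2$ and a short proof of its remaining claims. The counterexample starts from a density estimate that is constant on a disc. A small change of the profile then makes one trajectory travel back and forth forever along a circular arc.

Section 2 states the results. The kernel is constructed in Section 3 and the trajectory in Section 4. Section 5 discusses related work, and the Appendix contains the deferred proofs.

## 2 Mean Shift Convergence

### 2.1 The Iteration

Let $x_1,\dots,x_n\in\mathbb R^d$ have weights $\omega_i>0$. After rescaling, the bandwidth is one. Let the profile $k:[0,\infty)\to[0,\infty)$ be convex and nonincreasing, and put $g=-k'$. At a corner of $k$ any slope between the one-sided derivatives may be used, and at $0$ we use the right derivative. Thus $g$ is nonnegative and nonincreasing, and wherever $g(s)$ is finite,

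$$k(t)-k(s)\ge g(s)(s-t)\qquad(t\ge0).\tag{1}$$

Omitting normalization constants, define

$$f(y)=\sum_i\omega_i\,k(\|y-x_i\|^2),\qquad W(y)=\sum_i\omega_i\,g(\|y-x_i\|^2).$$

The *mean shift locations* with initial point $y_1$ are

$$y_{j+1}=T(y_j),\qquad T(y)=\frac1{W(y)}\sum_i\omega_i\,g(\|y-x_i\|^2)\,x_i.\tag{2}$$

As in [4], the iteration is assumed to be defined, that is, $0<W(y_j)<\infty$. The claim of [4] is that both $\{y_j\}$ and $\{f(y_j)\}$ converge.

### 2.2 The Extent of Convergence

**Theorem 1.** *Let $k$ be convex and nonincreasing.*

*(a) In every dimension, $\{f(y_j)\}$ is nondecreasing and convergent, and $y_{j+1}-y_j\to0$.*

*(b) If $d=1$, then $\{y_j\}$ converges.*

The proof is in the Appendix. Part (a) is known [4, 13], and we use the ascent argument of [4]. Aliyari Ghassabeh [2] treated part (b) for differentiable $k$ with $k$ and $g$ strictly decreasing. We borrow his termwise comparison of weights, but make it at a fixed point away from the data. This removes the extra hypotheses and the case analysis near data points.

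**Theorem 2.** *Let $d\ge2$, and give unit weight to the nine points*

$$X=\{0,\ \pm e_1,\ \pm e_2,\ \pm2e_1,\ \pm2e_2\},$$

*where $e_1,e_2$ are the first two coordinate vectors. There is a positive, exponentially decaying profile $k\in C^2[0,\infty)$, with $k'<0<k''$ everywhere, and there is an initial point $y_1$, such that the sequence (2) does not converge.*

Exponential decay allows the kernel to be normalized in every dimension, and normalization does not change $T$. The iteration preserves the plane spanned by $e_1,e_2$. It therefore suffices to prove Theorem 2 for $d=2$, which we do in the next two sections.

## 3 Kernel Construction

### 3.1 A Flat Density

Write $t=\|y\|^2$, and let $x$ run over the four points $\pm Re_1,\pm Re_2$. We have $1+R^2-\|y-x\|^2=1-t+2x\cdot y$ and $\sum_x(x\cdot y)x=2R^2y$. Terms odd in $x$ cancel, so

$$\sum_x\bigl(1+R^2-\|y-x\|^2\bigr)^2(x-y)=\bigl[8R^2(1-2t)-4(1-t)^2\bigr]\,y.\tag{3}$$

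The bracket is $4-8t-4t^2$ for $R=1$ and $28-56t-4t^2$ for $R=2$. Choose a positive $C^1$ function $g_0$, with $g_0'<0$ everywhere, such that

$$g_0(s)=\begin{cases}68-136s-44s^2,&0\le s\le1/4,\\ 10(2-s)^2,&1/2\le s\le3/2,\\ (5-s)^2,&7/2\le s\le9/2,\\ e^{-s},&s\ge5.\end{cases}$$

This is possible because each piece has negative derivative and the values drop across each gap: $31.25>22.5$, $2.5>2.25$ and $0.25>e^{-5}$. By (3), the contribution of the origin cancels that of the other eight points:

$$\sum_{x\in X}g_0(\|y-x\|^2)(x-y)=0\qquad(\|y\|\le0.11).\tag{4}$$

### 3.2 The Potential

We work near $z=(0.06,0.08)$, which has norm $0.1$. Put

$$u=\|z+e_1\|^2-\|y+e_1\|^2,\qquad v=\|y\|^2-\|z\|^2.$$

Let $a_m=2^{-3^m}$ for $m\ge1$, so that $a_{m+1}=a_m^3$. Choose an even smooth function $\sigma:\mathbb R\setminus\{0\}\to[-1,1]$ with

$$\sigma(v)=(-1)^m\qquad\text{for }3a_{m+1}\le|v|\le2a_m.\tag{5}$$

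On each gap $[2a_m,3a_m]$ use, up to sign, a rescaled copy of one fixed smooth step. Set $\sigma=1$ for $|v|\ge3a_1$, and $\sigma(0)=0$. Then $v\sigma'(v)$ is bounded. Hence $\Phi(v)=\int_0^vt^2\sigma(t)\,dt$ is of class $C^2$, with $\Phi''(v)=O(|v|)$.

For a small $\lambda>0$, to be fixed below, define

$$H=uv^3+\tfrac16(|u|-\lambda)_+^6+\Phi(v),\tag{6}$$

where $t_+=\max(t,0)$. Its partial derivatives in $u$ and $v$ are, respectively,

$$A=v^3+\operatorname{sgn}(u)\,(|u|-\lambda)_+^5,\qquad B=v^2\bigl(3u+\sigma(v)\bigr).\tag{7}$$

The first term of (6) drives motion along the circle $v=0$, in opposite directions on its two sides. The second carries a trajectory across the circle near $u=\pm\lambda$. The third provides lanes that lie on alternate sides of the circle and accumulate on it.

### 3.3 Perturbing the Profile

We first write $H$ as a sum of radial functions centered at data points. For $q=-2,\dots,2$ put

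$$s_q=\|z-qe_1\|^2,\qquad \ell_q=\|y-qe_1\|^2-s_q=v+q(u+v).$$

In particular $\ell_0=v$ and $\ell_{-1}=-u$. The classical five-point difference formula, or direct expansion, gives

$$uv^3=\tfrac16(\ell_1^4-\ell_{-1}^4)-\tfrac1{48}(\ell_2^4-\ell_{-2}^4)-\ell_0^4.$$

Therefore $H=\sum_q\psi_q(\ell_q)$, where

$$\psi_{\pm2}(t)=\mp\frac{t^4}{48},\quad \psi_1(t)=\frac{t^4}6,\quad \psi_{-1}(t)=\frac{(|t|-\lambda)_+^6-t^4}6,\quad \psi_0(t)=\Phi(t)-t^4.$$

These functions are $C^2$. For $|t|\le1$ they satisfy $\psi_q'(t)=O(t^2)$ and $\psi_q''(t)=O(|t|)$, uniformly in $\lambda$.

The squared distances from $z$ to the nine data points are

$$0.01,\quad0.85,\quad0.89,\quad1.13,\quad1.17,\quad3.69,\quad3.77,\quad4.25,\quad4.33.$$

They are distinct, so one profile can be modified separately for each point. Let $\zeta$ be a smooth function equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Define

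$$g(s)=g_0(s)+\sum_{q=-2}^2\zeta\Bigl(\frac{s-s_q}\rho\Bigr)\psi_q'(s-s_q),\qquad k(s)=\int_s^\infty g(t)\,dt.\tag{8}$$

Take $\rho>0$ so small that the closed intervals of radius $2\rho$ about the nine squared distances are disjoint and lie in $(0,5)$. The perturbation in (8) is $O(\rho^2)$ and its derivative is $O(\rho)$. After reducing $\rho$, independently of $\lambda$, we have $g>0$ and $g'<0$ everywhere. Thus $k$ has the properties required in Theorem 2, and $T$ is defined and continuous on the whole plane.

Choose a closed disc $D$ centered at $z$, contained in the open first quadrant and in $\{\|y\|\le0.11\}$. Take it so small that, on $D$, we have $|u|\le1/6$ and each of the nine squared distances is within $\rho$ of its value at $z$. By (4) and (8), for $y\in D$,

$$\sum_{x\in X}g(\|y-x\|^2)(x-y)=\sum_q\psi_q'(\ell_q)(qe_1-y)=-\tfrac12\nabla H(y).$$

Consequently

$$T(y)=y-\eta(y)\nabla H(y)\qquad(y\in D),\tag{9}$$

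where $\eta=1/(2W)$ is positive and $C^1$. Finally, fix $\lambda$ so small that the arc

$$\Sigma=\{y\in D:\ v=0,\ |u|\le\lambda\}$$

lies in the interior of $D$. Its two ends have $u=\pm\lambda$.

## 4 An Oscillating Trajectory

We follow the iteration backward in time, because in that direction the lanes trap the trajectory. Compactness then gives an infinite forward trajectory.

### 4.1 One Backward Step

Let $\theta$ be the polar angle of $y$, and put

$$w=2z\cdot e_1-2\|z\|\cos\theta.$$

This is the value of $u$ at the radial projection of $y$ onto the circle $v=0$. The pair $(w,v)$ is a smooth coordinate system on $D$, and

$$u=w+O(|v|).\tag{10}$$

**Lemma 1.** *There are a neighborhood $U\subset D$ of $\Sigma$ and a constant $C\ge1$ with the following property. Every $y'\in U$ equals $T(y)$ for some $y\in D$ such that the coordinates $(w,v)$ of $y$ and $(w',v')$ of $y'$ satisfy*

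$$w-w'=\alpha A,\qquad v-v'=-\beta A+\gamma B,\tag{11}$$

$$|w-w'|+|v-v'|\le C\bigl(v'^2+(|w'|-\lambda)_+^5\bigr).\tag{12}$$

*Here $A,B$ are evaluated at $y$, and $\alpha,\beta,\gamma\in[1/C,C]$ may depend on the step.*

### 4.2 Passage Between the Ends

Define

$$E_m=\bigl\{y\in D:\ a_m\le(-1)^mv\le4a_m,\ \ |w+(-1)^m\lambda|\le a_m^{2/3}\bigr\}.$$

For large $m$ these sets are nonempty, compact and pairwise disjoint. They shrink to one end of $\Sigma$ along even $m$ and to the other end along odd $m$.

**Lemma 2.** *For every sufficiently large $m$ there is an integer $N_m$ such that each point of $E_m$ equals $T^j(y)$ for some $y\in E_{m-1}$ and some $j\le N_m$.*

Both lemmas are proved in the Appendix.

### 4.3 The Initial Point

Fix $m_0$ so large that the statements of Section 4.2 hold for all $m\ge m_0$. For $m>m_0$ put

$$J_m=N_{m_0+1}+\dots+N_m,\qquad F_m=E_{m_0}\cap\bigcup_{j=0}^{J_m}(T^j)^{-1}(E_m).$$

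Each $F_m$ is compact, since $T$ is continuous. Start from any point of $E_m$ and apply Lemma 2 repeatedly until $E_{m_0}$ is reached. The resulting point lies in $F_{m_0+1}\cap\dots\cap F_m$. By the finite intersection property, some $y_1$ belongs to every $F_m$.

The mean shift sequence starting at $y_1$ visits every $E_m$ with $m>m_0$. These sets are disjoint, so the visiting times tend to infinity. Both ends of $\Sigma$ are therefore accumulation points of the sequence, which proves Theorem 2. ∎

## 5 Discussion

Convexity and monotonicity of the profile guarantee convergence of the locations, for all data and initial points, exactly when $d=1$. In higher dimensions a further hypothesis is needed, and several are known. Li, Hu and Wu [7] assume that there are finitely many critical points in the convex hull of the data. The Epanechnikov iteration stops after finitely many steps [6]. Yamasaki and Tanaka use the Łojasiewicz inequality to cover analytic kernels [12] and subanalytic kernels with Lipschitz gradient [13].

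In particular, Theorem 2 does not affect the Epanechnikov and normal kernels considered in [4]. Our profile escapes these results through the arc of critical points and the infinitely many sign changes in (5). We make no claim about $C^\infty$ profiles, typical initial points, or iterations started at a data point.

The idea of leading a gradient trajectory along a groove that accumulates on a curve of critical points is classical. See Palis and de Melo [10] and the "Mexican hat" of Absil, Mahony and Andrews [1]. Bolte and Pauwels [3] give nonconvergence examples for several optimization algorithms. Those constructions do not have to produce a kernel density estimate. Here the objective must be a finite sum of translates of one radial kernel, and the same kernel dictates the step length. The potential (6) and the perturbation (8) are designed to meet these constraints.

## APPENDIX

### Proof of Theorem 1

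(a) By (1), and because $y_{j+1}$ is the weighted mean in (2),

$$f(y_{j+1})-f(y_j)\ge\sum_i\omega_i\,g(\|y_j-x_i\|^2)\bigl(\|y_j-x_i\|^2-\|y_{j+1}-x_i\|^2\bigr)=W(y_j)\|y_{j+1}-y_j\|^2.$$

Since $f\le k(0)\sum_i\omega_i$, the sequence $f(y_j)$ is nondecreasing and convergent.

To see that the steps tend to zero, it suffices to bound $W(y_j)$ away from zero for $j\ge2$. We may assume $y_2\ne y_1$, as otherwise the sequence is constant. If $g$ never vanishes, the bound holds because $y_j$ lies in the convex hull of the data and $g$ is nonincreasing. If $g(S)=0$ for some $S>0$, then (1) gives $0\le k(s)-k(S)\le Sg(s)$ for all $s$. Hence

$$S\,W(y_j)\ge f(y_j)-k(S)\sum_i\omega_i\ge f(y_2)-f(y_1)>0.$$

(b) The sequence is bounded. If it does not converge, choose $c$ strictly between its lower and upper limits and different from every $x_i$. Let $I$ be an open interval about $c$ containing no data point, and put

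$$Q(y)=\sum_i\omega_i\,g\bigl((y-x_i)^2\bigr)(x_i-c),\qquad\text{so that}\qquad Q(y_j)=W(y_j)(y_{j+1}-c).$$

As $y$ increases in $I$, weights with $x_i>c$ cannot decrease and weights with $x_i<c$ cannot increase. So $Q$ is nondecreasing on $I$.

The sequence crosses $c$ infinitely often in each direction, and by (a) all late crossings start in $I$. A late crossing $y_j\le c<y_{j+1}$ gives $Q(c)\ge Q(y_j)>0$. A late crossing $y_{j+1}\le c<y_j$ gives $Q(c)\le Q(y_j)\le0$. This is a contradiction. ∎

### Proof of Lemma 1

All first and second derivatives of $H$ vanish on $\Sigma$. Thus the $C^1$ field $M=\eta\nabla H$ vanishes there together with its derivative. Choose $r>0$ such that every closed disc of radius $r$ centered on $\Sigma$ lies in $D$, and $M$ is $\frac12$-Lipschitz on each of them. Let $U$ consist of the points within distance $r/2$ of $\Sigma$.

Suppose $\xi\in\Sigma$ and $\|y'-\xi\|\le r/2$. Then $y\mapsto y'+M(y)$ is a contraction of the disc $\|y-\xi\|\le r$ into itself. Its fixed point satisfies $T(y)=y'$ by (9). Moreover,

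$$\|y-y'\|=\|M(y)\|\le\|M(y')\|+\tfrac12\|y-y'\|,$$

so $\|y-y'\|\le2\|M(y')\|$. Together with (7) and (10), this gives (12).

Since $\nabla u=-2(y+e_1)$ and $\nabla v=2y$,

$$y-y'=2\eta\bigl(-A(y+e_1)+By\bigr).\tag{A.1}$$

Taking the inner product with $y+y'$ gives the second relation in (11), with

$$\beta=2\eta\,(y+y')\cdot(y+e_1),\qquad\gamma=2\eta\,(y+y')\cdot y.$$

Taking the determinant of (A.1) with $y$ gives $\|y'\|\sin(\theta-\theta')=2\eta A\sin\theta$. Also, by the mean value theorem, $w-w'=2\|z\|(\theta-\theta')\sin\tilde\theta$ for some $\tilde\theta$ between $\theta$ and $\theta'$. These two equations give the first relation in (11). Because $D$ is a compact subset of the open first quadrant, $\alpha,\beta,\gamma$ lie between fixed positive constants. ∎

### Proof of Lemma 2

Write $a=a_m$ and $b=a_{m-1}=a^{1/3}$. All asymptotic estimates are for $m\to\infty$ and are uniform in the points concerned.

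Replacing $(u,v,w,\sigma)$ by $(-u,-v,-w,-\sigma)$ changes the signs of $A$ and $B$ and preserves (10)–(12). We may therefore assume that $m$ is even. From (5), (7) and $|u|\le1/6$, we have $|B|\le\frac32v^2$ on $D$, and

$$B\ge\tfrac12v^2\quad\text{if }\ \tfrac a2\le|v|\le2a,\qquad\quad B\le-\tfrac12v^2\quad\text{if }\ 3a\le|v|\le2b.\tag{A.2}$$

Start at a point of $E_m$ and take backward steps using Lemma 1. Primed coordinates belong to the current point and unprimed ones to the new point. Put $p=w-\lambda$. We follow the points through three regions, all contained in $U$ when $m$ is large.

**Stage 1: along the arc.** The starting point lies in

$$R_1=\{a\le v\le4a,\ \ -\lambda-a^{2/3}\le w\le\lambda+a^{1/2}\}.$$

By (12), a step from $R_1$ has size $O(a^2)$. Using (10), the new point satisfies $a/2\le v\le5a$ and $-\lambda-2a^{2/3}\le u\le\lambda+2a^{1/2}$. Hence

$$a^3/8-32a^{10/3}\le A\le125a^3+32a^{5/2}.$$

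So $A\ge a^3/9$ and $A=o(a^2)$. By (11), $w$ increases by at least $a^3/(9C)$.

If the new point had $v<a$, then $B\ge a^2/8$ by (A.2), and (11) would give $v>v'\ge a$. If it had $v>4a$, then $A>0>B$ would give $v<v'\le4a$. Both are impossible. The points therefore leave $R_1$ with $a\le v\le4a$ and $a^{1/2}<p\le a^{1/2}+O(a^2)<b$.

**Stage 2: across the circle.** We are now in

$$R_2=\{|v|\le4a,\ \ a^{1/2}\le p\le2b\}.$$

A step from $R_2$ has size $O(a^2+b^5)=o(a)$. At the new point, $|v|\le5a$, $p\ge a^{1/2}/2$ and $u-\lambda=p+O(a)$. Thus $A=(1+o(1))p^5$, and $p$ increases by at least a fixed positive multiple of $a^{5/2}$. As in Stage 1, the new point cannot have $v>4a$.

Consider the steps, if any, that end with $p\ge b$. For these, $A\ge a^{5/3}/2$ while $B=O(a^2)$, so

$$v'-v\ge\frac{\beta A}2\ge\frac{p-p'}{2C^2}.$$

These steps are consecutive, and the first starts with $p<b$. Together they lower $v$ by at most $9a$. Hence $p\le b+18C^2a<2b$ throughout this stage, including its last step. The points therefore leave $R_2$ with $-5a\le v<-4a$ and $0<p<2b$.

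**Stage 3: out to the next lane.** We are now in

$$R_3=\{-b<v<-4a,\ \ |p|\le b^{2/3}\}.$$

A step from $R_3$ has size $O(v'^2+a^{10/9})=o(|v'|)$. The new point thus has $-2b\le v\le-3a$ and $u>0$. Write $A=v^3+\delta$, where $\delta=(u-\lambda)_+^5\ge0$. By (11) and (A.2),

$$v'-v=\beta\delta+\beta v^3-\gamma B\ge\frac{\delta+v^2}{3C},\qquad |p-p'|\le C(\delta+v^2)\le3C^2(v'-v).$$

So $v$ decreases by at least $3a^2/C$ at each step. Its total decrease is at most $2b$, which gives $|p|\le2b+6C^2b<b^{2/3}$ throughout this stage, including its last step. The points therefore leave $R_3$ with $-2b\le v\le-b$ and $|w-\lambda|<b^{2/3}$. Such a point belongs to $E_{m-1}$.

In each stage, a bounded coordinate moves monotonically, at every step, by at least a positive amount depending only on $m$. The total number of steps thus has a bound $N_m$ independent of the starting point. ∎
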